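# The Price of Scalability: Why No Repair of Sliced Mutual Information Keeps Both Additivity and Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information (SMI) can be estimated in high dimensions, but it decays when independent informative components are appended, and it can grow when a linear map destroys information. We prove that no comparable dependence measure removes both defects at subexponential statistical cost. Suppose that a measure is additive over independent pairs, cannot be increased by linear channels, and on scalar variables lies between squared total variation and mutual information, up to constants. Then estimating it with a small constant error per coordinate requires $e^{cd}$ samples, even for Gaussian-smoothed data with bounded fourth moments. No hypothesis can be dropped: any two are satisfied by a measure that vanishes only under independence and needs $O(d)$ samples. Two of these measures are new. One of them equals mutual information on every invertible linear mixture of independent scalar pairs.

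## 1 Introduction

The mutual information (MI) of two random vectors is

$$\mathsf I(X;Y)=\mathsf{KL}[\mathbb P_{X,Y}\,\|\,\mathbb P_X\otimes\mathbb P_Y].$$

It adds up over independent sources, and processing cannot increase it. However, the number of samples needed to estimate it is exponential in the dimension (Goldfeld et al., 2020; McAllester and Stratos, 2020).

This has led to a search for substitutes that agree with MI for scalars and remain estimable for vectors. *Sliced* MI averages $\mathsf I(a^{\mathsf T}X;b^{\mathsf T}Y)$ over uniform directions $a,b$ (Goldfeld and Greenewald, 2021). *Max-sliced* MI takes the supremum (Tsur et al., 2023). Other variants use projections of higher rank or optimize the distribution of the directions (Goldfeld et al., 2022; Fayad and Ibrahim, 2023).

Semenenko et al. (2025) showed that SMI pays heavily for its scalability. For $d$ independent copies of a correlated Gaussian pair it tends to zero, although MI grows linearly. It also increases when one coordinate is copied over all the others. They suggest that a general trade-off between scalability and utility is at work. Their evidence concerns particular measures, so it leaves open whether a better construction could avoid both defects.

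**Contribution.** We settle this question, with no restriction on how the measure is constructed.

1. **Impossibility.** Additivity, data processing for *linear* channels, and rough agreement with MI for *scalars* together force exponential sample complexity (Theorem 4.1).
2. **Mechanism.** Linear channels can turn a little shared information into data that appear to share a lot. The main tool cancels unwanted dependence by adding scalar sources of bounded total MI.
3. **Sharpness.** Any two of the three properties can be had with a number of samples linear in the dimension (Theorem 4.6). For this we construct two exactly additive sliced measures.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 states the results, which are proved in Sections A and B. Section 5 discusses their scope.

## 2 Preliminaries

**Elements of Information Theory.** We write $\mathsf H$ for discrete entropy, $\mathsf h$ for differential entropy and $\mathsf{TV}\in[0,1]$ for total variation distance. Logarithms are natural. The letters $Z,Z'$ denote standard Gaussian vectors independent of everything else.

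**Regular Pairs.** Even scalar MI cannot be estimated without some regularity. For $K\ge2$, we call $W=(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, or its law, *$K$-regular* if

$$W\overset{\mathrm d}=W_0+Z/K\ \text{ for some }W_0,\qquad \mathbb E\langle u,W\rangle^4\le K^4\ \text{ for all unit vectors }u.$$

These classes increase with $K$. A pair is *regular* if it is $K$-regular for some $K$. We write $\mathcal C_d(K)$ for the $K$-regular laws with $d_x=d_y=d$.

**Dependence Measures.** A dependence measure is any real function $\mathsf D$ on regular laws of all dimensions. We consider three properties of MI.

- **(A) Additivity.** For independent pairs, $\mathsf D(X_1,X_2;Y_1,Y_2)=\mathsf D(X_1;Y_1)+\mathsf D(X_2;Y_2)$.
- **(L) Linear data processing.** If $\mathrm A,\mathrm B$ are matrices and $N$, $N'$, $(X,Y)$ are independent, then $\mathsf D(\mathrm AX+N;\mathrm BY+N')\le\mathsf D(X;Y)$ whenever both pairs are regular.
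- **(C) Scalar calibration.** There is $\lambda\ge1$ such that every regular pair of scalars satisfies
$$\lambda^{-1}\,\mathsf{TV}(\mathbb P_{U,V},\mathbb P_U\otimes\mathbb P_V)^2\le\mathsf D(U;V)\le\lambda\,\mathsf I(U;V).$$

Property (A) excludes the decay described above, and (L) excludes the reward for copying. By Pinsker's inequality, (C) holds for every measure that equals MI on scalars. In particular, it holds for every strategy of slicing MI.

**Sample Complexity.** Let $n_{\mathsf D}(d,K,\varepsilon)$ be the least $n$ for which some estimator, given $n$ i.i.d. samples from any $P\in\mathcal C_d(K)$, is within $\varepsilon d$ of $\mathsf D(P)$ with probability at least $2/3$. Thus $\varepsilon$ is the error per coordinate. Running time is unrestricted.

## 3 Background

The closest earlier work falls into three groups.

**Lower bounds for MI.** Goldfeld et al. (2020) prove an exponential lower bound for estimating the entropy of Gaussian-smoothed data. McAllester and Stratos (2020) use a birthday argument to show that a distribution-free, high-confidence lower bound on MI computed from $n$ samples is $O(\log n)$. We use a birthday argument in one of our steps. These results do not cover substitutes for MI, since a measure with (A), (L) and (C) is not assumed to approximate MI, or to lie below it, in any dimension above one.

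**Axioms for dependence measures.** The axiomatic approach goes back to Rényi (1959). Móri and Székely (2019) show that invariance under all measurable bijections conflicts with weak continuity. Kong (2026) studies when data processing on finite alphabets is compatible with exactly unbiased estimation. We assume monotonicity only under linear channels, and we allow biased estimators.

**Additivity of sliced measures.** Tensorization is listed among the properties of SMI in Goldfeld et al. (2022, Proposition 2) and of max-sliced MI in Tsur et al. (2023, Proposition 1). Read as (A), it fails for both. On $d$ independent copies of a correlated Gaussian pair, SMI tends to zero and max-sliced MI is constant (Semenenko et al., 2025, Lemma 4.1 and Proposition 4.7). Max-sliced MI does satisfy (L) and (C), and it is scalable. We show that no modification can keep these three properties and gain (A).

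## 4 Theoretical analysis

We begin with the main result.

**Theorem 4.1.** Let $\mathsf D$ satisfy (A), (L) and (C), and put $\varepsilon=1/(100\lambda)$. There are constants $K\ge2$ and $c>0$ such that

$$n_{\mathsf D}(d,K,\varepsilon)\ge e^{cd}\qquad\text{for all sufficiently large }d.$$

The constants may depend on $\mathsf D$, but not on $d$. The hard distributions therefore have a fixed noise level and fixed moment bounds.

***Remark.* 4.2.** If $\mathsf D$ vanishes on independent pairs, it suffices to assume (L) with $N=N'=0$. Indeed, the proof only adds noise pairs $(N,N')$ that are regular, and these can be appended using (A).

The difficulty is that the axioms do not tell us the value of $\mathsf D$ on a general law. We therefore find a family of laws on which both large and small values make estimation hard.

Fix a nonzero even Schwartz function $f\ge0$ whose Fourier transform is supported in $[-1,1]$. For example, square the inverse transform of a real even bump function supported in $[-\frac12,\frac12]$. Let $\alpha$ be the probability measure on $\mathbb Z$ proportional to $f$. It is symmetric and has all moments. By Poisson summation, its characteristic function satisfies

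$$\hat\alpha(t)=0\qquad\text{for }t\notin2\pi\mathbb Z+[-1,1].\tag{1}$$

In particular $\hat\alpha(\pi)=0$, so a sample from $\alpha$ has uniform parity.

For $R\ge1$, let $S_m$ be the sum of a Poisson$(R)$ number of independent *jumps* with law $\alpha_m=\alpha^{\otimes m}$. Define

$$P_m=\text{law of }(S_m+\sigma Z,\ S_m+\sigma Z'),\qquad\sigma=1/20.$$

In the next two propositions, $\mathsf D$ satisfies (A), (L) and (C).

**Proposition 4.3.** Fix $R\ge1$. If $\mathsf D(P_m)\ge m/(20\lambda)$ for all large $m$, then the conclusion of Theorem 4.1 holds.

The idea is to draw the jumps from a random codebook of $M$ words. This cannot be detected from $o(\sqrt M)$ samples. The resulting pair, however, is a linear image of $M$ rarely active scalar sources whose total MI is $O(\log M)$.

**Proposition 4.4.** There is $R=R(\lambda)\ge1$ with the following property. Suppose $\mathsf D(P_m)<m/(20\lambda)$ for some $m\ge40\lambda^2$. Then there are $K\ge2$, $c>0$ and, for every large $d$, laws $Q,Q^*\in\mathcal C_d(K)$ with

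$$\mathsf{TV}(Q,Q^*)\le e^{-cd},\qquad\mathsf D(Q^*)-\mathsf D(Q)\ge d/(40\lambda).$$

Here we convert $T$ copies of $P_m$ into $Tm$ almost independent scalar pairs, each sharing a parity bit. There are two obstacles. First, some copies contain no jump. We repair this with a few extra sources placed along the checks of a sparse code. Second, the number of jumps couples all coordinates of a copy. We cancel this coupling with a Poisson term of *negative* intensity on the even integers, which leaves the parities intact.

***Remark.* 4.5.** The second case does occur. The Rényi divergence of order $1/2$ between $\mathbb P_{X,Y}$ and $\mathbb P_X\otimes\mathbb P_Y$ satisfies (A), (L) and (C). The event of no jumps shows that its value on $P_m$ is at most $3R$.

### 4.1 Extension to isotropic slicing

We now show that all three hypotheses are needed. For scalars $U,V$, define

$$\mathsf c(U;V)=\sup\operatorname{Cov}(U,U'),\qquad\mathsf r(U;V)=\log\frac{\operatorname{Var}U}{\mathsf c(U;V)}.$$

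The supremum is over all couplings in which $U'$ has the law of $U$ and is independent of $V$. This is a variant of the Wasserstein dependence coefficient of Wiesel (2022).

For a regular pair $(X,Y)$ and $a\ne0$, set $\Sigma=\operatorname{cov}X$ and

$$\mathsf i(a)=\sup_b\mathsf I(a^{\mathsf T}X;b^{\mathsf T}Y),\qquad\mathsf r(a)=\sup_b\mathsf r(a^{\mathsf T}X;b^{\mathsf T}Y),$$

$$\mathsf j(a)=\tfrac12\log(2\pi e\,a^{\mathsf T}\Sigma a)-\mathsf h(a^{\mathsf T}X).$$

We aggregate a bounded function $\varphi\ge0$ of the direction by

$$\Gamma(\varphi)=\inf\big\{\operatorname{Tr}(\Sigma^{-1}\mathrm M):\ \mathrm M=\mathrm M^{\mathsf T},\ a^{\mathsf T}\mathrm Ma\ge\varphi(a)\,a^{\mathsf T}\Sigma a\ \text{ for all }a\ne0\big\}.$$

The dual problem maximizes $d_x\,\mathbb E\varphi(a)$ over slicing distributions that are isotropic after whitening. The same constraint appears in entropic Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009). We only use the primal form. Define

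$$\mathsf D_1=\Gamma(\mathsf r),\qquad\mathsf D_2=\Gamma(\mathsf j+\mathsf i)-\Gamma(\mathsf j+\mathsf r)+\Gamma(\mathsf r).$$

**Theorem 4.6.** The measures $\mathsf D_1$ and $\mathsf D_2$ have the following properties.

1. Both satisfy (A), are invariant under invertible affine maps of $X$ and of $Y$, and equal MI on Gaussian pairs.
2. $\mathsf D_1$ satisfies (L), and $\mathsf D_2$ equals MI on all scalar pairs.
3. Both are nonnegative and vanish iff $X$ and $Y$ are independent.
4. Both satisfy $n_{\mathsf D}(d,K,\varepsilon)\le d\,(K/\varepsilon)^C$ for $\varepsilon\le1$, where $C$ is absolute. The same number of samples estimates max-sliced MI within $\varepsilon$.

In particular, $\mathsf D_2(\mathrm AX;\mathrm BY)=\mathsf I(X;Y)$ whenever the scalar pairs $(X_i,Y_i)$ are regular and independent and $\mathrm A,\mathrm B$ are invertible. Averaging over the two orders of $X,Y$ makes both measures symmetric and preserves the theorem. The two theorems give the following picture.

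| Measure | (A) | (L) | (C) | Samples |
|---|---|---|---|---|
| Any with all three properties | yes | yes | yes | at least $e^{cd}$ |
| Max-sliced MI | no | yes | yes | $O(d)$ |
| $\mathsf D_2$ | yes | no, but affine invariant | yes | $O(d)$ |
| $\mathsf D_1$ | yes | yes | no, but exact for Gaussians | $O(d)$ |

## 5 Discussion

**Results.** Consider a measure that behaves like information on scalars and has subexponential sample complexity for each fixed $K$ and $\varepsilon$. Then it either fails to add up over independent sources, or is increased by some linear channel. Accepting either defect allows the sample complexity to drop from exponential to linear.

**Impact.** No slicing strategy, normalization or learned compression can avoid this alternative. The results also bear on benchmarking. The measure $\mathsf D_2$ is exact on all regular tests with independent scalar pairs, even after rotation, yet it must violate (L). Passing such tests therefore does not show that a measure can replace MI.

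**Limitations.** Theorem 4.6 concerns samples and gives no efficient algorithm. The laws in Proposition 4.4 have polynomial tails, and we do not know whether Theorem 4.1 holds on sub-Gaussian classes. We also do not know whether $K$ can be chosen independently of $\mathsf D$. By monotonicity, any sequence $K_d\to\infty$ works for all $\mathsf D$.

## A Supplementary theory

**Lemma A.1.** (Gallager, 1963, Chapter 2) For every integer $k>3$ there is $\theta>0$ with the following property. For all large multiples $T$ of $k$, there is a binary $(3T/k)\times T$ matrix $\Lambda$, with $k$ ones in each row and three in each column, such that every nonzero vector in its kernel over $\mathbb F_2$ has at least $\theta T$ nonzero entries.

**Lemma A.2.** (Entropy power inequality in the form of Lieb, 1978) For independent scalars with finite variances and entropies, and $t\in[0,1]$,

$$\mathsf h(\sqrt t\,U_1+\sqrt{1-t}\,U_2)\ge t\,\mathsf h(U_1)+(1-t)\,\mathsf h(U_2).$$

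**Building pairs from scalars.** We say that a pair $(S,S')$, or its law, *has cost at most $c$* if

$$S=\sum_j\xi_jv_j+N,\qquad S'=\sum_j\eta_jv_j+N',\qquad\sum_j\mathsf I(\xi_j;\eta_j)\le c.$$

Here the sums are finite and the vectors $v_j$ are deterministic. The scalar pairs $(\xi_j,\eta_j)$ and the vectors $N,N'$ are mutually independent and have finite fourth moments. Cost bounds add when independent pairs are summed.

**Lemma A.3.** Let $\mathsf D$ satisfy (A), (L) and (C). If $(S,S')$ has cost at most $c$ and is independent of the regular pair $(X,Y)$, then

$$\mathsf D(X+S+\sigma Z;\ Y+S'+\sigma Z')\le\mathsf D(X;Y)+\lambda c.$$

Likewise, $\mathsf D(S+\sigma Z;S'+\sigma Z')\le\lambda c$.

*Proof of Lemma A.3.* Choose $s>0$ with $s^2\sum_jv_jv_j^{\mathsf T}\prec\sigma^2\mathrm I$. Add independent $\mathcal N(0,s^2)$ noise to each $\xi_j$ and $\eta_j$. The resulting scalar pairs are regular. By (C) and data processing for MI, their $\mathsf D$-values sum to at most $\lambda c$.

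Concatenate them, together with $(X,Y)$ if it is present, and use (A). Now form the linear combinations with coefficients $v_j$. Add $N,N'$, and on each side independent Gaussian noise of covariance $\sigma^2\mathrm I-s^2\sum_jv_jv_j^{\mathsf T}$. The claim follows from (L). □

**Signed measures.** For finite signed measures on a lattice, $\|\cdot\|$ is the $\ell^1$ norm and $\delta=\delta_0$ is the unit mass at zero. Exponentials and logarithms are convolution power series. We write $\gamma^\Delta$ for the image of $\gamma$ under $x\mapsto(x,x)$. *Symmetric* means invariant under $x\mapsto-x$.

For an integer $\ell\ge1$, let $\mu$ be the probability measure on $\ell\mathbb Z$ with $\mu(x)\propto(1+|x|/\ell)^{-6}$. It has a finite fourth moment. On $\ell\mathbb Z^m$, put

$$\mu_m=\mu^{\otimes m},\qquad w(v)=\prod_i(1+|v_i|/\ell)^6,\qquad\|\gamma\|_*=\sum_v|\gamma(v)|^{1/2}w(v).$$

We have

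$$w(v+v')\le w(v)w(v'),\qquad\mu_m(x-v)\le w(v)\,\mu_m(x).\tag{2}$$

Hence $\|\cdot\|_*$ is subadditive and submultiplicative. Also $\|t\gamma\|_*=|t|^{1/2}\|\gamma\|_*$ and $\|\gamma\|\le\|\gamma\|_*^2$.

The next lemma realizes a shared Poisson term of either sign at bounded cost. Probability laws with signed Lévy measures are known as quasi-infinitely divisible (see Lindner et al., 2018).

**Lemma A.4.** Let $\gamma$ be a symmetric signed measure on $\ell\mathbb Z^m$ with total mass zero and $\|\gamma\|_*\le1/2$. Then

$$C_\gamma=(e^\gamma)^\Delta*(\mu_m\otimes\mu_m)$$

is a probability measure. It is a norm limit of symmetric probability measures that have cost at most $2$ and are pointwise at most $2\mu_m\otimes\mu_m$.

*Proof of Lemma A.4.* For a finite symmetric set $J\subset\operatorname{supp}\gamma\setminus\{0\}$, put $\gamma_J=\sum_{v\in J}\gamma(v)(\delta_v-\delta)$. As $J$ exhausts this support, $C_{\gamma_J}\to C_\gamma$ in norm. Each $C_{\gamma_J}$ is symmetric. By (2),

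$$\frac{|C_{\gamma_J}(x,y)|}{\mu_m(x)\mu_m(y)}\le\sum_v|e^{\gamma_J}(v)|\,w(v)^2\le\exp\Big(2\sum_{v\in J}|\gamma(v)|\,w(v)^2\Big)\le e^{1/2}.$$

It remains to build $C_{\gamma_J}$ at cost $2$.

For $v\in J$, let $q=q_v=|\gamma(v)|^{1/2}\le1/2$ and consider the generating function

$$e^{\gamma(v)(st-1)}\,\frac{1-q}{1-qs}\,\frac{1-q}{1-qt}.$$

It equals $1$ at $s=t=1$. Its coefficient of $s^it^j$ is

$$(1-q)^2q^{i+j}\;e^{-\gamma(v)}\sum_{l=0}^{\min(i,j)}\frac{(\operatorname{sgn}\gamma(v))^l}{l!}.$$

For either sign, the last sum lies in $[0,e]$, and it equals $1$ when $\min(i,j)=0$. So these coefficients are the law of a pair $(\xi_v,\eta_v)$ with all moments finite. MI is at most the divergence from any product law. Comparing with two independent geometric variables gives

$$\mathsf I(\xi_v;\eta_v)\le q^2+\mathbb P(\min(\xi_v,\eta_v)\ge1)\le q^2+e^{5/4}q^2\le5|\gamma(v)|.$$

These bounds sum to at most $5\|\gamma\|\le2$.

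Take the pairs independent. Then $\sum_{v\in J}(\xi_vv,\eta_vv)$ has law $(e^{\gamma_J})^\Delta*(G\otimes G)$, where $G$ is the convolution of the geometric laws along the vectors $v$. Its convolution inverse $G^{-1}$ is the convolution of the measures $(\delta-q_v\delta_v)/(1-q_v)$. Expanding this product and using (2),

$$\prod_{v\in J}(1-q_v)\cdot(\mu_m*G^{-1})\ \ge\ \Big(2-\prod_{v\in J}\big(1+q_vw(v)\big)\Big)\mu_m\ \ge\ (2-e^{1/2})\,\mu_m\ \ge\ 0.$$

Thus $\mu_m*G^{-1}$ is a probability measure with a finite fourth moment. Adding independent $N,N'$ with this law yields $C_{\gamma_J}$. □

**Stability of scalar pairs.** From here on, $C$ without a subscript denotes absolute constants. A $K$-regular scalar pair satisfies

$$K^{-2}\le\mathsf c(U;V)\le\operatorname{Var}U\le K^2,\qquad\mathsf h(U\mid V)\ge\tfrac12\log(2\pi eK^{-2}).\tag{3}$$

For the first inequality, form $U'$ by keeping the Gaussian summand of $U$ and resampling the other summand.

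**Lemma A.5.** Let two $K$-regular scalar pairs have laws at total variation distance $\tau$.

1. Their values of $\operatorname{Var}U$ and of $\mathsf r(U;V)$ differ by at most $CK^4\sqrt\tau$.
2. Let $0<\eta<1$ and $L=2K^2/\sqrt\eta$. Suppose their characteristic functions differ by at most $\eta/(2L^2)$ on the disc of radius $L$. Then $\tau\le CK^2\sqrt\eta$, and their values of $\mathsf h(U)$, $\mathsf h(V)$ and $\mathsf h(U,V)$ differ by at most $CK^3\eta^{1/4}$.

*Proof of Lemma A.5.* Let $p,\tilde p$ be the joint densities and $g,\tilde g$ the products of their marginals.

*Part 1.* Take any law of $(U,U',V)$ with $(U,V)\sim p$ and $(U',V)\sim g$. Multiply it by

$$\min(1,\tilde p/p)(u,v)\cdot\min(1,\tilde g/g)(u',v).$$

This removes mass at most $\tau+2\tau$ and leaves marginals below $\tilde p$ and $\tilde g$. The two missing parts have the same $V$-marginal, so they can be glued conditionally independently given $V$. We obtain an admissible coupling for $\tilde p$ within total variation $3\tau$ of the original.

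By Cauchy–Schwarz and the fourth moment bound, variances and covariances change by at most $CK^2\sqrt\tau$. Exchanging $p$ and $\tilde p$ gives the same bound for $\mathsf c$. The bound for $\mathsf r$ follows from (3).

*Part 2.* Both characteristic functions are bounded by $e^{-|t|^2/(2K^2)}$. Fourier inversion gives $p,\tilde p\le K^2$ and

$$\|p-\tilde p\|_\infty\le\eta/2+K^2e^{-L^2/(2K^2)}\le\eta.$$

Cauchy–Schwarz with weight $1+|z|^4$ gives $\int|p-\tilde p|^{1/2}\le CK^2$. Hence $\tau\le CK^2\sqrt\eta$.

For $x,y\in[0,K^2]$, Hölder's inequality applied to $\int_x^y(1+\log s)\,\mathrm ds$ gives $|x\log x-y\log y|\le CK|x-y|^{3/4}$. Integrating bounds the difference of the joint entropies by $CK\eta^{1/4}\int|p-\tilde p|^{1/2}$. The same argument applies to the marginals. □

## B Complete proofs

*Proof of Proposition 4.3.* Put $M=\lceil\exp(m/(50\lambda^2R))\rceil$. Draw a codebook $\mathbf v=(v_1,\dots,v_M)$ of independent vectors from $\alpha_m$. Given $\mathbf v$, let $P_{\mathbf v}$ be the law of $(S+\sigma Z,S+\sigma Z')$, where $S=\sum_j\xi_jv_j$ and the $\xi_j$ are i.i.d. Poisson$(p)$ with $p=R/M$.

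**Value of the measure.** The geometric law maximizes entropy on the nonnegative integers for a given mean. So for $p\le1$,

$$\mathsf I(\xi_j;\xi_j)=\mathsf H(\xi_j)\le(1+p)\log(1+p)-p\log p\le p\,(2+\log(1/p)).$$

By Lemma A.3, for large $m$ and every codebook,

$$\mathsf D(P_{\mathbf v})\le\lambda R\,(2+\log M)\le m/(40\lambda).\tag{4}$$

**Regularity.** Suppose a jump law has fourth moments at most $b$ in all unit directions. By Minkowski's inequality, its compound Poisson sum has such moments at most $b\,\mathbb E[\mathrm{Poisson}(R)^4]$. For $\alpha_m$ we may take $b=3\mathbb E\zeta^4$, where $\zeta\sim\alpha$.

The jump law of $S$ is uniform on the codebook, and

$$\mathbb E\Big\|\frac1M\sum_jv_j^{\otimes4}-\mathbb Ev_1^{\otimes4}\Big\|_F^2\le\frac{m^4\,\mathbb E\zeta^8}{M}\to0.$$

So $b+1$ is a valid bound with probability $1-o(1)$. Hence there is $K$, independent of $m$, such that $P_m\in\mathcal C_m(K)$, and $P_{\mathbf v}\in\mathcal C_m(K)$ with probability $1-o(1)$.

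**Indistinguishability.** A sample of $S$ can be generated by drawing a Poisson$(R)$ number of uniform indices and summing their codewords. Over $n$ samples, the expected number of pairs of equal indices is $n^2R^2/(2M)$. Given the counts and distinct indices, the codewords used are i.i.d. from $\alpha_m$. Therefore

$$\mathsf{TV}\big(\mathbb E_{\mathbf v}P_{\mathbf v}^{\otimes n},\,P_m^{\otimes n}\big)\le n^2R^2/(2M).$$

By (4) and the hypothesis, $\mathsf D(P_m)-\mathsf D(P_{\mathbf v})\ge m/(40\lambda)>2\varepsilon m$. A successful estimator forces the total variation above to be at least $1/3-o(1)$. Thus $n\ge\sqrt{M/2}/R$ for all large $m$. □

*Proof of Proposition 4.4.* Fix an integer $k\ge60\lambda^2(\mathsf H(\alpha)+2)$ and take $\theta$ from Lemma A.1. Choose $R\ge1$ with

$$8\,(3e^{-R})^\theta\le e^{-1}.\tag{5}$$

These choices depend only on $\lambda$. Let $m$ be as in the statement.

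**Step 1: a signed imitation of $\alpha$ on the even integers.** Let $\chi$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For an even integer $\ell$, define a signed measure $\beta$ on $\ell\mathbb Z$ by

$$\hat\beta(s/\ell)=1+\chi(s)\big(\hat\alpha(s/\ell)-1\big),\qquad|s|\le\pi.$$

It is real and symmetric and has mass one. The function $\chi(s)(\hat\alpha(s/\ell)-1)$ and each of its derivatives are $O(1/\ell)$. Integration by parts gives, for every $p$,

$$|(\beta-\delta)(\ell x)|=O_p\big(\ell^{-1}(1+|x|)^{-p}\big),\qquad x\in\mathbb Z.\tag{6}$$

In particular, $\log\beta$ exists for large $\ell$. Put

$$\beta_m=\beta^{\otimes m},\qquad\gamma_0=-\log\beta,\qquad\gamma_1=-R(\beta_m-\delta),$$

and let $\gamma_2$ be the image of $\gamma_0$ under $x\mapsto(x,\dots,x)\in\mathbb Z^k$. All three $\gamma_i$ are symmetric and have mass zero. By (6) and submultiplicativity, $\|\gamma_i\|_*\to0$ as $\ell\to\infty$. Define also

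$$u=\alpha*e^{\gamma_0},\qquad u_m=u^{\otimes m},\qquad\omega=e^{-R\beta_m}=e^{-R}e^{\gamma_1}.$$

Fix $\ell$ so large that

$$\|\gamma_i\|_*\le1/2\quad(i=0,1,2),\qquad\|u\|^m\le2,\qquad\|\omega\|\le2e^{-R}.\tag{7}$$

Let $\Omega=\pi\mathbb Z+[-1/\ell,1/\ell]$. For $t\in\Omega$, let $\tau(t)\in\mathbb F_2$ be the parity of the integer nearest to $t/\pi$. The function $\hat\beta$ has period $\pi$ and equals $\hat\alpha$ on $[-1/\ell,1/\ell]$. Together with (1), this gives

$$\hat u(t)=\mathbb 1[\tau(t)=0],\qquad t\in\Omega.\tag{8}$$

Now $\hat\alpha_m=\hat u_m\hat\beta_m$, and $\hat u_m$ takes only the values $0$ and $1$ on $\Omega^m$. Therefore

$$\exp\big(R(\hat\alpha_m-\hat\beta_m)\big)=\hat u_m+\hat\omega\,(1-\hat u_m)\qquad\text{on }\Omega^m.\tag{9}$$

Finally, let $\kappa$ be the probability measure on $2\mathbb Z$ proportional to $f(x/(2k\ell))$. It is symmetric and has all moments. By Poisson summation, $\hat\kappa$ vanishes at distance greater than $1/(2k\ell)$ from $\pi\mathbb Z$.

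**Step 2: the construction.** Let $T$ be a large multiple of $k$ and take $\Lambda$ from Lemma A.1. Index $Tm$ coordinates by $[T]\times[m]$. The sets $\{j\}\times[m]$ are the *blocks*. The sets $\{(j,i):\Lambda_{lj}=1\}$, one for each row $l$ and each $i\in[m]$, are the *checks*. There are $3Tm/k$ checks, each of size $k$. Every coordinate lies in one block and three checks.

Let $\rho$ be the law on $\mathbb Z^{Tm}\times\mathbb Z^{Tm}$ of the sum of the following independent pairs:

1. on each block, a copy of $(S_m,S_m)$;
2. on each block, a pair with law $C_{\gamma_1}$;
3. on each check, $(\zeta\mathbf 1,\zeta\mathbf 1)$ with $\zeta\sim\alpha$, where $\mathbf 1$ is the all-ones vector;
4. on each check, a pair with law $C_{\gamma_2}$;
5. on each coordinate, a pair with law $\kappa\otimes\kappa$.

Put $\nu=\kappa*\mu^{*4}$ and $\boldsymbol\nu=\nu^{\otimes Tm}\otimes\nu^{\otimes Tm}$. Let $\Xi$ be the convolution, over all checks, of the images of $u$ under $x\mapsto x\mathbf 1$. Since $S_m$ has law $e^{R(\alpha_m-\delta)}$, we have

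$$\rho=\Psi^\Delta*\boldsymbol\nu,\qquad\Psi=\Xi*\big(e^{R(\alpha_m-\beta_m)}\big)^{\otimes T}.$$

The target law is

$$\rho^*=(u^{\otimes Tm})^\Delta*\boldsymbol\nu.$$

It is the product of $Tm$ copies of

$$u^\Delta*(\nu\otimes\nu)=\alpha^\Delta*C_{\gamma_0}*\big((\kappa*\mu^{*3})\otimes(\kappa*\mu^{*3})\big).\tag{10}$$

By Lemma A.4, this is a probability measure. It is the law of $(\zeta+E,\zeta+E')$, where $\zeta\sim\alpha$ is independent of a pair of even integers $(E,E')$.

**Step 3: the two laws are exponentially close.** For $F\subset[T]$, let $\Psi_F$ be the convolution of $\Xi$ with the product measure that has the factor $\omega*(\delta-u_m)$ on blocks in $F$ and the factor $u_m$ on the other blocks. We claim that

$$\rho-\rho^*=\sum_{|F|\ge\theta T}\Psi_F^\Delta*\boldsymbol\nu.\tag{11}$$

Compare Fourier transforms at $(a,b)$. Both sides vanish unless $\hat{\boldsymbol\nu}(a,b)\ne0$. In that case every entry of $t=a+b$ is within $1/(k\ell)$ of $\pi\mathbb Z$. Let $\boldsymbol\tau\in\mathbb F_2^{T\times m}$ be the matrix of parities of these entries.

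The sum of the entries of $t$ over a check lies in $\Omega$, and its parity is the sum of their parities. So (8) gives

$$\hat\Xi(t)=\mathbb 1[\Lambda\boldsymbol\tau=0].$$

By (9), $\hat\Psi(t)=\sum_F\hat\Psi_F(t)$. The term $\hat\Psi_F(t)$ vanishes unless $\Lambda\boldsymbol\tau=0$ and $F$ is exactly the set of nonzero rows of $\boldsymbol\tau$. If such an $F$ is nonempty, some column of $\boldsymbol\tau$ is a nonzero vector in the kernel of $\Lambda$, and so $|F|\ge\theta T$. The term with $F=\varnothing$ equals $\mathbb 1[\boldsymbol\tau=0]$, which is the transform of $u^{\otimes Tm}$ at $t$. This proves (11).

By (7), $\|\Xi\|\le\|u\|^{3Tm/k}\le2^T$. Hence

$$\|\Psi_F\|\le2^T\,2^{T-|F|}(6e^{-R})^{|F|}=4^T(3e^{-R})^{|F|}.$$

There are at most $2^T$ sets $F$, so (5) gives $\|\rho-\rho^*\|\le e^{-T}$.

Now replace the finitely many factors $C_{\gamma_1},C_{\gamma_2}$ by approximations from Lemma A.4, with total norm error at most $e^{-T}$. Call the result $\rho'$. Let $Q$ and $Q^*$ be obtained from $\rho'$ and $\rho^*$ by adding independent $\mathcal N(0,2\sigma^2)$ noise to every coordinate on both sides. Then

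$$\mathsf{TV}(Q,Q^*)\le\tfrac12\|\rho'-\rho^*\|\le e^{-T}.$$

**Step 4: their values of $\mathsf D$ are far apart.** Item 1, together with half of the Gaussian variance, consists of $T$ independent copies of $P_m$. After the approximation, items 2–5 have total cost at most $2T+(3Tm/k)(\mathsf H(\alpha)+2)$. By (A), Lemma A.3 and the choices of $m$ and $k$,

$$\mathsf D(Q)\le T\,\mathsf D(P_m)+2\lambda T+\frac{3\lambda Tm}{k}\big(\mathsf H(\alpha)+2\big)\le\frac{3Tm}{20\lambda}.$$

Now take one scalar pair of $Q^*$ and round both entries to the nearest integer. By (10) and Chebyshev's inequality, the two parities agree with probability at least $1-16\sigma^2=0.96$. Each parity is uniform, because that of $\zeta$ is. So under the product of the marginals they agree with probability $1/2$.

The total variation in (C) is therefore at least $0.46$, and $0.46^2>1/5$. By (C) and (A), $\mathsf D(Q^*)\ge Tm/(5\lambda)$. Consequently,

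$$\mathsf D(Q^*)-\mathsf D(Q)\ge Tm/(20\lambda).$$

**Step 5: regularity and all dimensions.** Given a large $d$, take $T=k\lfloor d/(km)\rfloor$, so that $d/2\le Tm\le d$. Pad both laws to dimension $d$ with pairs of independent standard Gaussians. By (A) and (C), this changes neither value of $\mathsf D$. The total variation is at most $e^{-d/(2m)}$ and the gap is at least $d/(40\lambda)$.

Both laws contain Gaussian noise of variance $\sigma^2$ in every coordinate. Each is the law of a sum of independent centered vectors $W_b$, supported on coordinate sets $J_b$, with every coordinate in at most ten of these sets. Moreover, $\mathbb E|W_b|^4\le B^4$ for a constant $B$ independent of $T$. For the approximations, this follows from the pointwise bound in Lemma A.4. For every unit vector $z$,

$$\mathbb E\Big\langle z,\sum_bW_b\Big\rangle^4\le3\Big(\sum_b\big(\mathbb E\langle z,W_b\rangle^4\big)^{1/2}\Big)^2\le3B^4\Big(\sum_b|z_{J_b}|^2\Big)^2\le300B^4.$$

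So both laws lie in $\mathcal C_d(K)$ with $K$ independent of $d$. □

*Proof of Theorem 4.1.* Take $R$ from Proposition 4.4. If $\mathsf D(P_m)\ge m/(20\lambda)$ for all $m\ge40\lambda^2$, apply Proposition 4.3.

Otherwise, Proposition 4.4 gives laws $Q,Q^*$ whose values differ by more than $2\varepsilon d$. A successful estimator distinguishes them, so

$$1/3\le\mathsf{TV}(Q^{\otimes n},(Q^*)^{\otimes n})\le ne^{-cd}.$$

Decreasing $c$ absorbs the factor $1/3$. □

*Proof of Theorem 4.6.* The functions $\mathsf i,\mathsf j,\mathsf r$ are nonnegative. By (3), they are at most $4\log K$ on $K$-regular laws. Directly from its definition, $\Gamma$ is monotone, subadditive and positively homogeneous, and

$$\sup\varphi\le\Gamma(\varphi)\le d_x\sup\varphi.\tag{12}$$

Affine invariance follows by changing variables in $a$, $b$ and $\mathrm M$.

**Additivity.** Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent scalar pairs. Put $U=U_1+U_2$, $V=V_1+V_2$ and $t=\operatorname{Var}U_1/\operatorname{Var}U$. Adding independent couplings gives $\mathsf c(U;V)\ge\mathsf c(U_1;V_1)+\mathsf c(U_2;V_2)$. By convexity of $-\log$,

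$$\mathsf r(U;V)\le t\,\mathsf r(U_1;V_1)+(1-t)\,\mathsf r(U_2;V_2),\tag{13}$$

where a term of weight zero is omitted. Lemma A.2, applied conditionally on $(V_1,V_2)$, gives

$$\mathsf h(U\mid V)\ge t\,\mathsf h(U_1/\sqrt t\mid V_1)+(1-t)\,\mathsf h(U_2/\sqrt{1-t}\mid V_2).$$

The same holds without conditioning. Both rescaled variables have variance $\operatorname{Var}U$.

Apply these bounds to slices of two independent regular pairs. For each $\varphi\in\{\mathsf r,\ \mathsf j+\mathsf i,\ \mathsf j+\mathsf r\}$ and $a=(a_1,a_2)$, we get

$$\varphi(a)\,a^{\mathsf T}\Sigma a\le\varphi_1(a_1)\,a_1^{\mathsf T}\Sigma_1a_1+\varphi_2(a_2)\,a_2^{\mathsf T}\Sigma_2a_2.$$

Equality holds if $a_1=0$ or $a_2=0$, as one sees by taking $b$ in the block that supports $a$.

Thus the direct sum of feasible matrices for $\varphi_1,\varphi_2$ is feasible for $\varphi$. Conversely, the diagonal blocks of a feasible matrix for $\varphi$ are feasible for $\varphi_1,\varphi_2$. Since $\Sigma$ is block diagonal, $\Gamma(\varphi)=\Gamma(\varphi_1)+\Gamma(\varphi_2)$, which proves (A). The same argument, with $X_2$ or $Y_2$ absent, shows that appending an independent vector to one side changes neither measure.

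**Scalar and Gaussian pairs.** For scalars, (12) gives $\mathsf D_1=\mathsf r$ and $\mathsf D_2=\mathsf I$. For a standard Gaussian pair with correlation $\varrho$, every admissible $U'$ satisfies

$$\operatorname{Cov}(U,U')=\operatorname{Cov}(U-\varrho V,U')\le\sqrt{1-\varrho^2}.$$

Equality holds for $U'=(U-\varrho V)/\sqrt{1-\varrho^2}$, so $\mathsf r=\mathsf I$. Canonical coordinates split any regular Gaussian pair into independent scalar pairs and unpaired independent coordinates. Hence both measures equal MI on it.

**Property (L) for $\mathsf D_1$.** Let $X'=\mathrm AX+N$ have covariance $\Sigma'$, and let $Y'=\mathrm BY+N'$. Apply (13) with $(U_2,V_2)=(a^{\mathsf T}N,b^{\mathsf T}N')$, whose entries are independent. It shows that if $\mathrm M$ is feasible for $\mathsf D_1(X;Y)$, then $\mathrm{AMA}^{\mathsf T}$ is feasible for $\mathsf D_1(X';Y')$.

Since $\Sigma'\succeq\mathrm A\Sigma\mathrm A^{\mathsf T}$, we have $\mathrm A^{\mathsf T}\Sigma'^{-1}\mathrm A\preceq\Sigma^{-1}$. As $\mathrm M\succeq0$, it follows that $\operatorname{Tr}(\Sigma'^{-1}\mathrm{AMA}^{\mathsf T})\le\operatorname{Tr}(\Sigma^{-1}\mathrm M)$.

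**Nullification.** Under independence $\mathsf i=\mathsf r=0$, so both measures vanish.

If $\mathsf r(U;V)=0$, there are admissible couplings with $\mathbb E(U-U')^2\to0$, so $U$ and $V$ are independent. Independence of all pairs of slices factorizes the characteristic function of $(X,Y)$. Thus a dependent pair has $\mathsf D_1\ge\sup\mathsf r>0$.

For $\mathsf D_2$, apply Lemma A.5(1) to a pair of unit slices and to the product of its marginals, which is $2K$-regular. Pinsker's inequality gives $\mathsf r\le CK^4\,\mathsf i^{1/4}$. Hence for every $\eta>0$ there is $s\in(0,1)$ with $s\mathsf r\le\mathsf i+s\eta$. Then

$$\Gamma(\mathsf j+\mathsf r)\le\Gamma(\mathsf j+\mathsf i)+s\eta d_x+(1-s)\Gamma(\mathsf r).$$

So $\mathsf D_2\ge s(\mathsf D_1-\eta d_x)$, which is positive for a dependent pair when $\eta$ is small.

**Estimation.** Fix $\eta\in(0,1)$, and put $L=2K^2/\sqrt\eta$ and $s=\eta/(2L^2)$. Let $\psi$ be the characteristic function of $P\in\mathcal C_d(K)$, and $\psi_n$ its empirical version. Symmetrization and the contraction principle, applied to sine and cosine, give

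$$\mathbb E\sup_{|t|\le L}|\psi_n(t)-\psi(t)|\le CLK\sqrt{d/n}.$$

For $n\ge CdK^{14}\eta^{-5}$, the supremum is at most $s/4$ with probability at least $2/3$.

Fix a sequence in $\mathcal C_d(K)$ whose characteristic functions are dense, uniformly on this ball, among those of the class. Let $\tilde P$ be its first member within $s/2$ of $\psi_n$. On the event above, $\tilde P$ exists and its characteristic function is within $s$ of $\psi$.

Lemma A.5 now applies to all pairs of unit slices simultaneously. Put $\eta'=CK^8\eta^{1/4}$. The functions $\mathsf i,\mathsf j,\mathsf r$ of $P$ and $\tilde P$ differ uniformly by at most $\eta'$. By (3), also $(1-\eta')\Sigma\preceq\tilde\Sigma\preceq(1+\eta')\Sigma$.

For $\eta'\le1/2$, rescaling feasible matrices shows that replacing $\Sigma$ by $\tilde\Sigma$ changes $\Gamma(\varphi)$ by a factor $1+O(\eta')$. Together with (12), this gives

$$|\mathsf D_i(\tilde P)-\mathsf D_i(P)|\le C\eta'd\log K,\qquad i=1,2.$$

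Max-sliced MI equals $\sup\mathsf i$, so it changes by at most $\eta'$. Choosing $\eta$ to be a sufficiently large fixed power of $\varepsilon/K$ completes the proof. □
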